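# The Worst-Case Cost of Demand Learning for Non-Perishable Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer prices $n$ units of a non-perishable product and collects a terminal reward $R$ once they are sold. He knows the demand curve but not the market size $\theta$. For fixed primitives and a two-point prior, Araman and Caldentey showed that his optimal discounted payoff approaches the full-information payoff as $n\to\infty$. For large $n$, we determine up to absolute constants the largest relative gap over all demand curves and discount rates.

For their priors, which have one point on each side of the break-even level $\theta=1$, the gap is of order $n^{-1/2}$. For arbitrary priors on $[e^{-\kappa},\infty)$ it is of order
$$\min\{1,\;n^{-1/2}+\kappa^{1/3}(1+\kappa)^{2/3}n^{-1/3}\}.$$
When $R=0$ it is of order $n^{-2/3}$, with no restriction on the support. The lower bounds apply to every policy and need only concave revenue functions. The last two rates are attained by a policy that uses no prior, only $\kappa$ when $R>0$. We also show that the asymptotic policy of Araman and Caldentey can lose almost half of the optimal payoff at every inventory level, and that with a stopping option the worst-case gap tends to $1/2$.

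**Keywords:** Dynamic pricing, demand learning, opportunity cost, worst-case analysis, lower bounds, intensity control.

## 1 Introduction

This paper asks how much a retailer of a non-perishable product can lose because he does not know the size of his market. We are especially interested in how this loss depends on the opportunity cost of his shelf space.

Araman and Caldentey (2009), henceforth AC, represent this opportunity cost by a reward $R$ that is collected when the stock runs out. The reward divides products into two classes. *High-revenue* products earn more than the shelf is worth, and *low-revenue* products earn less. AC's main approximation replaces the Bayesian value function $V$ by the expected full-information value $\widetilde V$. They prove that $V/\widetilde V\to1$ as the inventory $n$ grows, and they derive from $\widetilde V$ a pricing policy whose average error in their experiments is about $0.03\%$.

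In that limit all other primitives stay fixed. The sell-out date recedes, and discounting removes both the scarcity of the stock and the terminal reward. The limit therefore says little about a retailer whose large stock matches a large market. For him, the relevant question is whether $n$ units guarantee a small gap *whatever the other primitives are*.

We answer this question up to absolute constants. Section 2 describes the model. Section 3 measures the sensitivity of the full-information solution to the market size. Section 4 proves matching upper and lower bounds on the gap, and Section 5 adds the option to stop. The table summarizes the results for large $n$. When $R>0$, the market size is normalized so that $\theta=1$ breaks even.

| Setting | Worst-case relative gap |
|---|---|
| $R=0$, any prior | $\Theta(n^{-2/3})$ |
| $R>0$, any prior on $[1,\infty)$ | $\Theta(n^{-1/2})$ |
| $R>0$, two points $\theta_L\le1\le\theta_H$ | $\Theta(n^{-1/2})$ |
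| $R>0$, any prior on $[\underline\theta,\infty)$, with $0<\underline\theta<1$ fixed | $\Theta(n^{-1/3})$ |
| $R>0$, any prior | $\Theta(1)$ |
| $R>0$, any prior, stopping allowed | $1/2+O(n^{-1/2})$ |

Three managerial points follow. First, the opportunity cost changes the order of the loss, even when the product is known to be profitable. Second, the hardest decision is not whether a product is profitable. It is whether an unprofitable product should be cleared or left on the shelf at a high price. The sales needed to settle this question deplete the stock, and so they change the answer. Third, an accurate approximation of the value function need not give a good policy. For every $n$ there are instances in which AC's policy practically stops learning and loses almost half of $V$.

We close this section with the related work. The model descends from Gallego and van Ryzin (1994), to which Aviv and Pazgal (2002) added a prior on the market size. The closest paper after AC is Farias and Van Roy (2010), who study the case $R=0$. They compare AC's policy numerically with their decay balancing heuristic, and prove that the latter earns a third of the optimum for Gamma priors and exponential reservation prices. We know of no earlier bound for this model that vanishes with $n$ uniformly over demand curves, and of no matching lower bound.

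Relative losses of order $n^{-1/2}$ and $n^{-1/3}$, up to logarithms, are familiar when the demand *curve* is unknown and the horizon is finite; see Besbes and Zeevi (2009), Wang et al. (2014) and Babaioff et al. (2015). Feng et al. (2024) treat an unknown curve with discounting and unlimited stock. In our problem the curve is known and every sale is equally informative, so the exponents have a different origin. Balseiro et al. (2023) rule out a vanishing loss when the number of requests is unknown, but in their model that number cannot be learned.

Several of our tools are borrowed. The lower bounds use Le Cam's two-point method (see Tsybakov 2009). Our policy uses a confidence margin that shrinks to one standard error at the end of exploration, an idea that goes back to Lai (1987) and Audibert and Bubeck (2009). The failure of AC's policy is a form of incomplete learning, as in Rothschild (1974) and Harrison et al. (2012).

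## 2 Model Description

The seller controls an unscaled demand intensity $\lambda_t\in[0,\Lambda]$ by posting the price $p(\lambda_t)$. The function $p$ is continuous and strictly decreasing, with $p(\Lambda)=0$. Sales occur at rate $\theta\lambda_t$, where $\theta>0$. The revenue function $c(\lambda)=\lambda p(\lambda)$ is continuous on $[0,\Lambda]$, with $c(0)=0$. It need not be concave.

We choose the unit of time so that the discount rate is $1$, and the unit of money so that $R\in\{0,1\}$. We also rescale $\lambda$ against $\theta$ so that $\max c=1$. For $R=1$ this is AC's normalization, under which high-revenue products are those with $\theta\ge1$.

A policy $\pi$ chooses $\lambda_t$ predictably from the sales history, and it may randomize. Let $N_t$ be the inventory and $T_j\le\infty$ the time of the $j$th sale. The payoff is
$$J^\pi(n;\theta)=\mathbb E_\theta\Big[\int_0^{T_n}e^{-t}\,\theta c(\lambda_t)\,dt+Re^{-T_n}\Big].$$
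The full-information value is $W(n;\theta)=\sup_\pi J^\pi(n;\theta)$. All priors are assumed to have a finite mean. For a given prior, put
$$V=\sup_\pi\mathbb E[J^\pi(n;\theta)],\qquad \widetilde V=\mathbb E[W(n;\theta)].$$
We call $1-V/\widetilde V$ the *gap*.

It is convenient to write $h=1/\theta$ and to measure progress by the *exposure* $I_t=\int_0^t\lambda_s\,ds$. The $j$th sale occurs when the exposure reaches
$$S_j=h(E_1+\dots+E_j),$$
where the $E_i$ are independent standard exponential variables. The law of the $S_j$ does not depend on the policy. After $j$ sales, $S_j/j$ is the maximum likelihood estimate of $h$.

For any numbers $w_0=R,w_1,\dots,w_n$, Dynkin's formula applied to $e^{-t}w_{N_t}$ gives
$$w_n-J^\pi(n;\theta)=\mathbb E_\theta\int_0^{T_n}e^{-t}\,\Gamma^w_{N_t}(\lambda_t)\,dt,\qquad \Gamma_k^w(\lambda)=w_k+\theta\lambda(w_k-w_{k-1})-\theta c(\lambda).\tag{1}$$

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $f\asymp g$ if $g/C\le f\le Cg$ for all $n$ larger than an absolute constant.

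## 3 Sensitivity of the Perfect Information Solution

Fix $h$, and write $W_k=W(k;1/h)$, $y_k=hW_k$ and $z_k=W_k-W_{k-1}$. AC's recursion for the value function reads
$$W_0=R,\qquad z_k=-\Phi(y_k),\qquad\text{where}\quad \Phi(y)=\min_{0<\lambda\le\Lambda}\frac{y-c(\lambda)}{\lambda}.\tag{2}$$
The function $\Phi$ is increasing and concave, and $\Phi(1)=0$. Let $\lambda_k(h)$ be the smallest minimizer at $y=y_k$. It is optimal to use $\lambda_k(h)$ while $k$ units remain. We call this policy the *price list for $h$*.

The bound $c\le1$, and the policy that always maximizes $c$, show that
$$\min\{\theta,R\}\le W_k\le\max\{\theta,R\}.\tag{3}$$
Hence $y_k\le1$ and $z_k\ge0$ when $Rh\le1$. Both inequalities are reversed when $Rh\ge1$.

With $w=W$, the integrand in (1) is nonnegative. We call its integral over a period the *regret* accrued in that period. Define
$$m(\lambda,y)=\frac1\lambda\Big(1-\frac{c(\lambda)}y\Big),\qquad M(y)=\min_\lambda m(\lambda,y)=\frac{\Phi(y)}y,\qquad \sigma_k(h)=\frac{z_k}{W_k}=-hM(y_k).$$
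Both $m$ and $M$ are nondecreasing in $y$, and
$$\Gamma_k^W(\lambda)\,dt=W_k\,\big[m(\lambda,y_k)-M(y_k)\big]\,dI_t.\tag{4}$$
A sale requires an exposure of mean $h$. The expected regret from selling the $k$th unit at a constant intensity $\lambda$ is therefore at most $W_k\,u_k(\lambda;h)$, where
$$u_k(\lambda;h)=h\,m(\lambda,y_k)+\sigma_k(h).\tag{5}$$

Our first result says that, for a high-revenue product, underestimating the market costs little on any one unit.

**Proposition 1** *Let $k\ge2$.*

i) *If $h\le\hat h$ and $R\hat h\le1$, then $u_k(\lambda_k(\hat h);h)\le 6\log(\hat h/h)/k$.*

ii) *If $Rh\le1$, then $0\le\sigma_k(h)\le1/k$. If moreover $R=1$, then $\sigma_k(h)\le5\log(1/h)/k$.*

iii) *If $R=1$ and $h\ge1$, then $0\le-\sigma_k(h)\le h^{1/k}-1$.*

Proof: See Section A1. □

The next result bounds the cost of following a wrong price list to the end. Let $Q_k(h\,|\,\hat h)$ be the payoff from $k$ units when the list for $\hat h$ is used and the true parameter is $h$.

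**Proposition 2** *Let $k\ge2$, $d=\log(\hat h/h)$ and $\beta=1-Q_k(h\,|\,\hat h)/W_k(h)$.*

i) *If $R=1$, $\kappa\ge0$ and $h,\hat h\le e^\kappa$, then $\beta\le5(1+\kappa)|d|$.*

ii) *If $R=0$, then $\beta\le7d^2+|d|(1+\log k)/k$.*

Proof: See Section A2. □

Part (ii) is essentially quadratic in the estimation error, although $c$ is neither smooth nor concave. This is the source of the faster rate when $R=0$.

## 4 The Cost of Incomplete Demand Information

### 4.1 Two-Point Priors

We begin with AC's main setting. Let $\mathcal E_n^{\rm two}$ be the supremum of the gap for $R=1$, taken over all demand functions and all priors on two points $0<\theta_L\le1\le\theta_H$.

**Proposition 3** *For every $n\ge1$,*
$$0.09\,n^{-1/2}\le\mathcal E_n^{\rm two}\le C\,n^{-1/2}.$$

Proof: See Section A4. □

Thus AC's limit $V/\widetilde V\to1$ holds uniformly over all primitives, and $n^{-1/2}$ is the best possible rate.

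No such statement holds for their *asymptotic policy*. Let $q$ be the current probability of $\theta_L$, and put $\bar\theta(q)=q\theta_L+(1-q)\theta_H$ and $q'=q\theta_L/\bar\theta(q)$. With $k$ units left, this policy (equation (21) in AC) maximizes
$$c(\lambda)-\lambda\big[q'z_k(1/\theta_L)+(1-q')z_k(1/\theta_H)\big].\tag{6}$$
For $0<\varepsilon<\Lambda$, consider the concave revenue function
$$c_\varepsilon(\lambda)=\begin{cases}1-(1-\lambda/\varepsilon)^2,&0\le\lambda\le\varepsilon,\\ (\Lambda-\lambda)/(\Lambda-\varepsilon),&\varepsilon\le\lambda\le\Lambda.\end{cases}\tag{7}$$
It describes a market with a few buyers who pay a great deal and many who pay little.

**Proposition 4** *Let $R=1$ and $c=c_\varepsilon$. Fix $n\ge1$, $\theta_L<1\le\theta_H$, and a prior $q\in(0,1)$ with $q<\bar\theta(q)$. As $\varepsilon\to0$ and $\Lambda\to\infty$, the asymptotic policy earns at most $\bar\theta(q)+o(1)$, whereas $V\ge1-o(1)$.*

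*In particular, for every $n$ and every $\delta>0$, there is an instance in which it earns less than $(1/2+\delta)V$.*

Proof: See Section A5. □

### 4.2 General Priors

For $\kappa\ge0$, let $\mathcal E_n(\kappa)$ be the supremum of the gap for $R=1$, over all demand functions and all priors on $[e^{-\kappa},\infty)$. Let $\mathcal E_n^0$ be the supremum for $R=0$, over all demand functions and all priors on $(0,\infty)$. Put
$$\phi(\kappa)=\kappa^{1/3}(1+\kappa)^{2/3}.$$

The upper bounds come from a policy that deliberately underestimates the market during the first $K$ sales and then trusts its estimate. When the product may be unprofitable, the policy uses a *clearance intensity* $\lambda^\mu$, indexed by $\mu\ge0$. If $\mu\Lambda\ge1$, set $\lambda^\mu=\Lambda$. Otherwise, let $\lambda^\mu$ be the largest maximizer of $c(\lambda)/(1-\mu\lambda)$. In the second case, $m(\lambda,y)\le\mu$ is equivalent to $y\le c(\lambda)/(1-\mu\lambda)$. So in both cases
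$$M(y)\le\mu\quad\Longrightarrow\quad m(\lambda^\mu,y)\le\mu.\tag{8}$$
Also, $\lambda^\mu$ is never below the smallest maximizer of $c$, so sales do not stall.

**Algorithm-P** (for $n\ge2$; set $\kappa=0$ if $R=0$).

*Step 1) Initialization.* Let $K$ be the largest power of two not exceeding
$$\min\{n/2,\;(n(1+\kappa)/\kappa)^{2/3}\}\ \text{ if }R=1,\qquad \min\{n/2,\;n^{2/3}\}\ \text{ if }R=0,$$
with $1/0=\infty$. The *clearance rule* is to use, after $i$ sales, the intensity $\lambda^{\mu_t}$, where
$$\mu_t=\frac{4\kappa}n\min\Big\{1,\frac{b_i}{I_t}\Big\},\qquad b_i=2(i+1)+2\log n.$$
Sell the first unit by this rule.

*Step 2) Exploration.* For $j=1,2,4,\dots,K/2$, compute at the $j$th sale
$$\hat h_j=\frac{S_j}j\,e^{\gamma_j},\qquad\gamma_j=K^{1/4}j^{-3/4}.$$
Until sale $2j$, use the price list for $\hat h_j$ if $R\hat h_j\le1$, and the clearance rule otherwise. We call this period *epoch $j$*.

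*Step 3) Commitment.* After sale $K$, use the price list for $S_K/K$. If $R=1$, first truncate this estimate from above at $e^\kappa$.

We can now state the two main results.

**Proposition 5** *Uniformly in $\kappa\ge0$,*
$$\mathcal E_n(\kappa)\asymp\min\{1,\;n^{-1/2}+\phi(\kappa)\,n^{-1/3}\}.$$
*Moreover, for $R=1$, every demand function and every $\theta\ge e^{-\kappa}$, Algorithm-P earns at least*
$$\big(1-C[n^{-1/2}+\phi(\kappa)n^{-1/3}]\big)\,W(n;\theta).$$

Proof: See Sections A6 and A7. □

**Proposition 6** *We have $\mathcal E_n^0\asymp n^{-2/3}$. Moreover, for $R=0$, every demand function and every $\theta>0$, Algorithm-P earns at least $(1-Cn^{-2/3})\,W(n;\theta)$.*

Proof: See Sections A6 and A8. □

**Remarks.**

1. The three exponents have a common informal explanation. Two market sizes that differ by a fraction $\delta$ take about $\delta^{-2}$ sales to separate.
   - The seller may have to decide whether to release his *last* unit and collect $R$. He then has at most $n$ observations, and a mistake costs $\delta$. This gives $n^{-1/2}$.
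   - He may instead have to decide at the *start* whether to clear an unprofitable product. After about $\delta n$ sales, clearing is best under both hypotheses. Equating $\delta n$ and $\delta^{-2}$ gives a loss of $\delta=n^{-1/3}$.
   - When $R=0$ the same window of $\delta n$ sales appears, but a mistake only misprices those units, at a relative cost of $\delta/n$ each. The loss is $\delta^2=n^{-2/3}$.

2. Taking $\kappa=n^{1/3}$ in Proposition 5 shows that, for $R>0$ and unrestricted priors, the gap does not vanish uniformly.

3. The example with rate $n^{-1/3}$ has two support points, both below $1$. A third point above $1$ with a vanishing mass leaves its gap unchanged in the limit. Hence Proposition 3 does not extend to AC's model with three or more market sizes.

## 5 The Cost of Incomplete Information When Stopping Is Allowed

Let $R=1$, and suppose the seller may discard his stock and collect $R$ at any stopping time. Let $U$ be his optimal Bayesian payoff. AC observe that a seller who knows $\theta$ stops at once if $\theta<1$ and sells out otherwise. The full-information benchmark is therefore $\widetilde U=\mathbb E[\max\{W(n;\theta),1\}]$. Let $\mathcal E_n^U$ be the supremum of $1-U/\widetilde U$ over all demand functions and priors.

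**Proposition 7** *For every $n\ge1$,*
$$\tfrac12\le\mathcal E_n^U\le\tfrac12+Cn^{-1/2}.$$
*The lower bound already holds for two-point priors with $\theta_L<1<\theta_H$.*

Proof: See Section A9. □

## 6 Concluding Remarks

We have determined how far AC's asymptotic result can be strengthened without assumptions on the demand curve. The answer depends on the terminal reward and on where the prior lies relative to the break-even point.

Our results have two limits. First, we identify orders of magnitude but not leading constants. Second, the worst-case demand curves depend on $n$, and although their revenue functions are concave, they violate the increasing failure rate condition that AC use for some of their results. Our upper bounds cover that class, but we do not claim that they are tight for it. For the same reason, Proposition 4 is consistent with AC's numerical findings.

## APPENDIX A: Main Proofs

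### A1. Proof of Proposition 1

**An elasticity formula.** Writing $\hat\lambda_j=\lambda_j(\hat h)$, we have
$$Q_k(h\,|\,\hat h)=\sum_{i=1}^kp(\hat\lambda_i)\prod_{j=i}^k\frac1{1+h/\hat\lambda_j}+R\prod_{j=1}^k\frac1{1+h/\hat\lambda_j}.$$
Sums and products preserve log-convexity, so this function is log-convex and decreasing in $h$. Hence $W_k(h)=\max_{\hat h}Q_k(h|\hat h)$ is convex, and so locally Lipschitz. Define
$$A_k(h)=-h\,\frac{\partial}{\partial h'}\log Q_k(h'\,|\,h)\Big|_{h'=h}\ge0,\qquad g_k=1-A_k.$$
Log-convexity gives, for all $h,h'>0$,
$$W_k(h')\ge Q_k(h'\,|\,h)\ge W_k(h)\exp\{-A_k(h)(h'/h-1)\}.\tag{a1}$$
Let a dot denote the derivative with respect to $\log h$. Since (a1) is an equality at $h'=h$, we have $\dot W_k=-A_kW_k$ and $\dot y_k=g_ky_k$ almost everywhere.

Put $\rho_i=1/(1+h/\lambda_i)$ and $G_i=g_iW_i$, with $G_0=R$. Differentiating
$$(1+h'/\lambda_i)\,Q_i(h'|h)=p(\lambda_i)+Q_{i-1}(h'|h)$$
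at $h'=h$ gives $G_i=\rho_i(z_i+G_{i-1})$. Therefore
$$g_kW_k=\sum_{i=1}^kz_i\prod_{j=i}^k\rho_j+R\prod_{j=1}^k\rho_j.\tag{a2}$$

Next, (2) implies $\Phi(y)\le\Phi(y_i)+(y-y_i)/\lambda_i$ for all $y$. Apply this at $y=y_{i+1}$, and again with $i$ and $i+1$ interchanged. Since $y_{i+1}-y_i=hz_{i+1}$, we obtain
$$\rho_iz_i\le z_{i+1}\le\rho_{i+1}z_i.\tag{a3}$$

**The case $Rh\le1$.** Here $z_i\ge0$, so $0\le g_k\le1$ and $y_k$ is nondecreasing in $h$. By (a3), $z_i$ is nonincreasing in $i$. Hence $W_k\ge kz_k$, which gives $\sigma_k\le1/k$.

Let $a=h/\lambda_k$. The smallest minimizer in (2) is nondecreasing in $y$, so $\rho_i\le1/(1+a)$ for $i\le k$. The right inequality in (a3) now gives
$$W_k\ge\sum_{i=1}^kz_i\ge z_k\sum_{j=0}^{k-1}(1+a)^j\ge z_k\,a\,\frac{k(k-1)}2.$$
By the left inequality in (a3), each term of the sum in (a2) is at most $z_{k+1}\le z_k$. Since $R\le W_k$,
$$ag_k\le\frac{akz_k}{W_k}+\frac a{(1+a)^k}\le\frac2{k-1}+\frac1k\le\frac5k.$$

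The inequality $-z_k(h')\le[y_k(h')-c(\lambda_k(h))]/\lambda_k(h)$ is an equality at $h'=h$. So $\dot z_k=-\dot y_k/\lambda_k$ almost everywhere, and
$$\dot\sigma_k=-ag_k+\sigma_kA_k\in[-5/k,\,1/k].$$
Consequently,
$$|\sigma_k(h)-\sigma_k(\hat h)|\le\frac5k\,|\log(\hat h/h)|\qquad\text{whenever }Rh\le1\text{ and }R\hat h\le1.\tag{a4}$$
For $R=1$ we have $\sigma_k(1)=0$, which completes part (ii).

For part (i), $y_k(h)\le y_k(\hat h)$ implies
$$m(\lambda_k(\hat h),y_k(h))\le M(y_k(\hat h))=-\sigma_k(\hat h)/\hat h.$$
Thus
$$u_k(\lambda_k(\hat h);h)\le\sigma_k(h)-\sigma_k(\hat h)+(1-h/\hat h)\,\sigma_k(\hat h)\le\frac6k\log(\hat h/h).$$

**The case $R=1$, $h\ge1$.** Now $y_i\ge1$ is nonincreasing in $i$. So is the ratio $W_{i-1}/W_i=1+hM(y_i)\ge1$. By (3),
$$(1-\sigma_k)^k=(W_{k-1}/W_k)^k\le W_0/W_k\le h.$$
This proves part (iii). □

### A2. Proof of Proposition 2

Both bounds are trivial if $|d|>1$, so let $|d|\le1$. Write $A=A_k(h)$ and $\hat A=A_k(\hat h)$. Using (a1) once at $\hat h$ and once at $h$,
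$$\beta\le\log\frac{W_k(h)}{Q_k(h|\hat h)}\le A(e^d-1)+\hat A(e^{-d}-1)\le|A-\hat A|\,|d|+1.1\max\{A,\hat A\}\,d^2.\tag{a5}$$
The last step uses $2\cosh d-2\le1.1d^2$.

(i) If $h\le1$, then $A\le1$ by Section A1. If $h>1$, then (a1) with $h'=h/2$ and (3) give
$$e^{A/2}\le W_k(h/2)/W_k(h)\le2h.$$
Hence $A,\hat A\in[0,2(1+\kappa)]$, and (a5) gives the claim.

(ii) Let $R=0$. Then $z_1=W_1>0$, so every $z_i$ is positive by (a3). Again by (a3), the $i$th term of the sum in (a2) lies between $\rho_iz_k$ and $z_k$. Moreover,
$$\sum_{i=1}^k(1-\rho_i)\le1+\sum_{i=2}^k\log\frac1{\rho_i}\le1+\log\frac{z_1}{z_k}\le1+\log\frac1{\sigma_k}.$$
The function $x(1+\log(1/x))$ increases on $(0,1]$, and $\sigma_k\le1/k$. Therefore
$$0\le k\sigma_k-g_k\le(1+\log k)/k.$$
Together with (a4), this yields $|A-\hat A|\le5|d|+(1+\log k)/k$. Since $A,\hat A\le1$, the claim follows from (a5). □

### A3. Estimation and Testing

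Let $\xi_j=\log(S_j/(jh))$. Its law does not depend on $h$.

**Lemma 1**

a) *For $x>0$, $\mathbb P(|\xi_j|\ge x)\le2\exp(-j\min\{x,x^2\}/3)$. In particular, $\mathbb E\,\xi_j^8\le Cj^{-4}$.*

b) *Fix a policy, and let $X\in[0,1]$ be determined by the history up to $T_K$. Then*
$$|\mathbb E_\theta X-\mathbb E_{\theta'}X|\le\tfrac12\sqrt K\,|\log(\theta/\theta')|.$$

Proof: The Chernoff bounds for the two tails of $\xi_j$ are $e^{-j(e^x-1-x)}$ and $e^{-j(e^{-x}-1+x)}$. Both expressions in parentheses are at least $\min\{x,x^2\}/3$. Integrating the tail gives the moment bound.

For (b), $X$ is a function of $S_1,\dots,S_K$ and of the policy's randomization. This function is the same for every $\theta$, also on the event $T_K=\infty$. With $v=\log(\theta/\theta')$, the two laws of $(S_1,\dots,S_K)$ have Hellinger affinity $\cosh(v/2)^{-K}\ge e^{-Kv^2/8}$. Their total variation distance is thus at most $(1-e^{-Kv^2/4})^{1/2}\le\sqrt K|v|/2$. □

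Some examples below have a piecewise linear concave $c$, whose price function is only weakly decreasing. This causes no difficulty. The Bernstein polynomials of $c$, rescaled to have maximum $1$, are strictly concave, vanish at $0$ and $\Lambda$, and converge uniformly to $c$. Replacing $c$ by $\tilde c$ changes the payoff of any policy by at most $\theta\|c-\tilde c\|_\infty$. Hence all our lower bounds on the gap hold even for smooth, strictly concave revenue functions.

### A4. Proof of Proposition 3

**Lower bound.** We give a slightly more general example, which is used again in Section A7. Fix $\theta_0\ge1$. Let $c$ be piecewise linear through
$$(0,0),\quad(\varepsilon,1/\theta_0),\quad(\Lambda/2,1),\quad(\Lambda,0).$$
For small $\varepsilon$ it is concave, and $c(\lambda)\le1/\theta_0+2\lambda/\Lambda$. Put equal mass on $\theta_\pm=\theta_0(1\pm\delta)$, where $\delta=1/(2\sqrt n)$.

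For any policy, let $x_\pm=\mathbb E_{\theta_\pm}e^{-T_n}$. Since $\mathbb E_\theta\int_0^{T_n}e^{-t}\theta\lambda_t\,dt\le n$,
$$J^\pi(n;\theta_\pm)\le1\pm\delta(1-x_\pm)+2n/\Lambda.$$
For $\delta\le1/2$ we have $\log\frac{1+\delta}{1-\delta}\le2.2\delta$. Lemma 1(b) then gives $|x_+-x_-|\le0.55$, and so
$$V\le1+0.275\,\delta+2n/\Lambda.$$

Now let $\varepsilon\to0$ and $\Lambda\to\infty$. The constant intensity $\varepsilon$ earns $1+\delta-o(1)$ under $\theta_+$. The constant intensity $\Lambda$ earns $1-o(1)$ under $\theta_-$. Thus $\widetilde V\ge1+\delta/2-o(1)$, and in the limit the gap is at least
$$\frac{0.225\,\delta}{1+\delta/2}\ge0.09\,n^{-1/2}.$$
The proposition uses $\theta_0=1$.

**Upper bound.** We may assume $\sqrt n\ge48$. Let $h_L=1/\theta_L$, $h_H=1/\theta_H$, $v=\log(\theta_H/\theta_L)$ and $\bar v=\min\{v,2\}$. Since $h_H\le h_L\le e^v$, Proposition 2(i) applies with $\kappa=v$. It shows that using the wrong list loses a fraction of at most $\min\{1,5(1+v)v\}\le15\bar v$. If $v\le2n^{-1/2}$, either list therefore proves the claim.

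Otherwise let $K=\lfloor\sqrt n/\bar v\rfloor$. Then $K\le n/2$ and $K\bar v\ge\sqrt n/2$. Use the list for $h_L$ during the first $K$ sales. Then switch to the list for whichever of $h_L,h_H$ is closer to $S_K/K$ on a logarithmic scale.

The first phase has no regret under $\theta_L$. Under $\theta_H$, we have $y_k(h_H)\le1\le y_k(h_L)$. So (5) and Proposition 1 give
$$u_k(\lambda_k(h_L);h_H)\le h_HM(y_k(h_L))+\sigma_k(h_H)\le\frac{h_L^{1/k}-1}{h_L}+\frac{5\bar v}k\le\frac{6\bar v}k.$$
The last step uses $h_L^{1/k}-1\le(h_L-1)/k$ and $1-\theta_L\le\bar v$. As $W_k\le W_n$ under $\theta_H$, the first phase costs at most $12n^{-1/2}W_n$.

The wrong list is selected only if $|\xi_K|\ge v/2$. By Lemma 1(a), this has probability at most $2e^{-Kv\bar v/12}\le2e^{-v\sqrt n/24}$. Under either hypothesis, $W_{n-K}\le e^vW_n$. The second phase therefore costs at most
$$30\,v\,e^{-v\sqrt n/48}\,W_n\le Cn^{-1/2}W_n.$$
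Averaging over the prior completes the proof. □

### A5. Proof of Proposition 4

We have $z_n(1/\theta_H)\ge0$. Taking $\lambda=\Lambda$ in (2) and using (3) gives $-z_n(1/\theta_L)\le1/(\theta_L\Lambda)$. Hence the slope of (6) on $[\varepsilon,\Lambda]$ is at most
$$-\frac1{\Lambda-\varepsilon}+\frac q{\bar\theta(q)\Lambda}.$$
This is negative whenever the current belief satisfies $q\le\bar\theta(q)$. At such beliefs the policy chooses $\lambda\le\varepsilon$.

Before the first sale, the odds of $\theta_L$ equal their initial value times $e^{(\theta_H-\theta_L)I_t}$. So there is an $s_0>0$, independent of $\varepsilon$ and $\Lambda$, such that the condition on the belief persists while $I_t\le s_0$ and no sale has occurred. It follows that $T_1\ge\min\{S_1,s_0\}/\varepsilon$. The payoff under $\theta$ is thus at most $\theta+\mathbb E_\theta e^{-T_1}=\theta+o(1)$.

On the other hand, the constant intensity $\Lambda$ earns $1-o(1)$. For the last claim, take $q=1/2$, $\theta_H=1$ and $\theta_L$ small. □

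### A6. Upper Bounds in Propositions 5 and 6

It suffices to prove the guarantees for Algorithm-P at a fixed $\theta$, and then to average over the prior. We may assume $n\ge8$ and $\phi(\kappa)\le n^{1/3}$, since the guarantees are otherwise trivial. Then $\kappa\le n^{1/3}\le n/2$ and $\kappa K\le n$.

Every phase starts at an inventory $k\ge n-K\ge n/2$. For these $k$,
$$W_k\le e^2W_n.\tag{a6}$$
This is clear if $Rh\le1$. Otherwise Proposition 1(iii) gives $W_{i-1}/W_i\le e^{2\kappa/n}$ for $i>n-K$, and (a6) follows from $\kappa K\le n$. We measure all regrets below in units of $e^2W_n$. Put $d_j=\log(\hat h_j/h)=\xi_j+\gamma_j$.

**Periods that use the clearance rule.** Let $\tau$ be the first time before $T_K$ at which $I_t>hb_i$, where $i$ is the number of sales so far. Set $\tau=\infty$ if there is no such time.

Since $\mathbb Ee^{E_1/2}=2<e$, the sequence $\exp(S_j/(2h)-j)$ is a supermartingale. Its maximal inequality gives $\mathbb P(\tau<\infty)\le1/n$. Payoffs are nonnegative, so the conditional regret after $\tau$ is at most $W_{N_\tau}$. All regret after $\tau$ therefore contributes at most $1/n$.

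Before $\tau$ we have
$$\mu_t\ge\frac{4\kappa}n\min\{1,1/h\}\ge M(y_k).$$
Indeed, $M(y_k)\le0$ if $Rh\le1$. Otherwise Proposition 1(iii) gives $hM(y_k)\le e^{\kappa/k}-1\le4\kappa/n$. By (4) and (8), the regret per unit of exposure is then at most $\mu_t+\sigma_k^+/h$.

Consider the term $\mu_t$, which vanishes if $R=0$. The ratio $S_i/S_{i+1}$ has a Beta$(i,1)$ law, so $\mathbb E\log(S_{i+1}/S_i)=1/i$. This term therefore contributes at most
$$\frac{4\kappa}n\Big[\int_0^{hb_0}\min\{1,b_0/s\}\,ds+\sum_{i=1}^{K-1}\frac{b_i}i\Big]\le\frac{C\kappa}n\big[K+(1+\kappa+\log n)\log n\big]\le C\phi(\kappa)n^{-1/3}.$$
Here we used $\kappa K/n\le\phi(\kappa)n^{-1/3}$ and $\kappa\le\phi(\kappa)\le n^{1/3}$.

The term $\sigma_k^+/h$ contributes at most $\sigma_k^+$ for each unit sold by the clearance rule. For the first unit this is at most $1/n$. In epoch $j$ the rule is used only if $R=1$ and $\hat h_j>1$. Proposition 1(ii)–(iii) then gives $\sigma_k^+\le5d_j^+/k$.

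**Epochs that use a price list with $d_j\ge0$.** By Proposition 1(i), each unit costs at most $6d_j/k$. Lemma 1(a) and $\gamma_j\ge j^{-1/2}$ give $\mathbb Ed_j^+\le C\gamma_j$. Epoch $j$ has $j$ units. So these costs, together with the terms $5d_j^+/k$ above, total at most
$$\sum_j\frac{12j}n\,\mathbb Ed_j^+\le\frac CnK^{1/4}\sum_jj^{1/4}\le\frac{C\sqrt K}n.$$
Here and below, $j$ runs over $1,2,4,\dots,K/2$.

**Epochs that use a price list with $d_j<0$.** The integrand in (1) is nonnegative. The regret in such an epoch is therefore at most the regret from keeping its list to the end, which Proposition 2 bounds.

The event $d_j<0$ implies $|\xi_j|>\gamma_j$ and $|d_j|\le|\xi_j|$. For $i=1,2$, Lemma 1(a) gives
$$\sum_j\mathbb E\big[|d_j|^i;\,d_j<0\big]\le\sum_j\gamma_j^{i-8}\,\mathbb E\xi_j^8\le CK^{-i/2}\sum_j(j/K)^{2-3i/4}\le CK^{-i/2}.$$

**The commitment phase.** Truncation can only reduce the error. So the final error $d$ satisfies $|d|\le|\xi_K|$, and $\mathbb E|d|^i\le CK^{-i/2}$ for $i=1,2$. Proposition 2 applies again.

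**Conclusion.** For $R=1$, the relative regret is at most
$$C\Big[\phi(\kappa)n^{-1/3}+\frac{\sqrt K}n+\frac{1+\kappa}{\sqrt K}\Big]\le C\big[n^{-1/2}+\phi(\kappa)n^{-1/3}\big].$$
For $R=0$, it is at most
$$C\Big[\frac{\sqrt K}n+\frac1K+\frac{\log n}{n\sqrt K}\Big]\le Cn^{-2/3}.\qquad\square$$

### A7. Lower Bound in Proposition 5

The example of Section A4 with $\theta_0=2$ is supported on $[1,\infty)$. Hence $\mathcal E_n(\kappa)\ge0.09\,n^{-1/2}$ for all $\kappa$, which suffices if $\kappa<8n^{-1/2}$. For larger $\kappa$, and $n$ large, we distinguish two cases.

- (a) If $8n^{-1/2}\le\kappa<8$, let $\ell=\min\{\kappa,1\}/8$. Then $n^{-1/2}\le\ell\le1/8$.
- (b) If $\kappa\ge8$, let $\ell=\min\{\kappa,n^{1/3}\}$. Then $8\le\ell\le n^{1/3}$.

In both cases it is enough to construct a gap of at least $\phi(\ell)n^{-1/3}/C$.

**The two markets.** Let
$$K=\Big\lfloor\frac1{60}\Big(\frac n{\min\{\ell,1\}}\Big)^{2/3}\Big\rfloor\le\frac n{60},\qquad\theta_2=e^{-\ell}.$$
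Define $a>0$ by $(n-K)\log(1+a)=\ell$, and set
$$\Lambda=\frac1{a\theta_2},\qquad\Delta=K\log(1+a).$$
Then $K\ell/n\le\Delta\le2K\ell/n$. So $\Delta\asymp\phi(\ell)n^{-1/3}$ and $\Delta\le1/30$.

Let $\rho(\theta)=\theta\Lambda/(1+\theta\Lambda)$. Giving away $k$ units yields $\rho(\theta)^k$, and by construction $\rho(\theta_2)^{n-K}=\theta_2$. For $\theta=\theta_2e^v$, put
$$f(v)=\log\frac{\rho(\theta)^n}\theta=\ell-v-n\log(1+ae^{-v}).$$
Then $f(0)=-\Delta$ and $f'(v)=n\,ae^{-v}/(1+ae^{-v})-1$.

For $|v|\le\log2$, the quantity $ae^{-v}/(1+ae^{-v})$ is within a factor of two of
$$\frac a{1+a}=1-e^{-\ell/(n-K)}\in\Big[\frac\ell{2n},\frac{2\ell}n\Big].$$
Thus $\ell/4-1\le f'\le4\ell-1$ on this interval.

In case (a), $f'\le-1/2$, so $f(v)=\Delta$ for some $v\in[-4\Delta,0]$. In case (b), $f'\ge\ell/8$, so $f(v)=\Delta$ for some $v\in[0,16\Delta/\ell]$. Let $\theta_1=\theta_2e^v$ for this $v$. In both cases $\theta_1,\theta_2\in[e^{-\kappa},1)$, and
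$$|v|\le\frac{32K\min\{\ell,1\}}n<\log2,\qquad Kv^2\le\frac{32^2}{60^3}<\frac1{144}.\tag{a7}$$
The prior puts equal mass on $\theta_1$ and $\theta_2$.

**An auxiliary payoff.** We use the revenue function $c_\varepsilon$ of (7). Let $J^\circ$ be the payoff of a policy when $c_\varepsilon$ is replaced by $c^\circ(\lambda)=1-\lambda/\Lambda$. Since $c_\varepsilon\le c^\circ+\varepsilon/(\Lambda-\varepsilon)$, we have $J^\pi\le J^\circ+o(1)$ as $\varepsilon\to0$, uniformly over policies.

For $\theta<1$, let $w_k=\max\{\theta,\rho(\theta)^k\}$. Then $w_0=1$. Also $W(n;\theta)\ge w_n$, by (3) and the policy $\lambda\equiv\Lambda$.

Identity (1) holds for $c^\circ$ as well. The corresponding $\Gamma_k^w$ is affine in $\lambda$, with
$$\Gamma_k^w(0)=w_k-\theta\ge0,\qquad\Gamma_k^w(\Lambda)=(1+\theta\Lambda)(w_k-\rho w_{k-1})\ge0.$$
Hence $\Gamma_k^w\ge0$, and $w_k$ bounds the auxiliary payoff from $k$ units.

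**No policy suits both markets.** Fix a policy and let $x_i=\mathbb E_{\theta_i}e^{-T_K}$. By (a7) and Lemma 1(b), $|x_1-x_2|\le1/24$.

Under $\theta_2$, we have $w_k=\theta_2$ for $k\ge n-K$. So $\Gamma_k^w(\lambda)=\theta_2\lambda/\Lambda$ until time $T_K$, and
$$w_n-J^\circ\ge\frac1\Lambda\,\mathbb E_{\theta_2}\sum_{i=1}^Ke^{-T_i}\ge Ka\theta_2x_2\ge\theta_2\Delta x_2.$$

Under $\theta_1$, we have $w_n=\theta_1e^\Delta$ and
$$w_{n-K}=\theta_1e^\Delta(1+ae^{-v})^K\le\theta_1e^{3\Delta}\le\theta_1(1+6\Delta).$$
As $c^\circ\le1$, we have $J^\circ\le\theta_1(1-x_1)+x_1w_{n-K}$. Therefore
$$w_n-J^\circ\ge\theta_1\Delta(1-6x_1).$$

Either $x_1\le1/12$ or $x_2\ge1/24$. Both differences $w_n-J^\circ$ are nonnegative, and $\theta_1\ge\theta_2/2$. So their sum is at least $\theta_2\Delta/24$. The two values of $w_n$ sum to at most $4\theta_2$. Letting $\varepsilon\to0$ gives $\mathcal E_n(\kappa)\ge\Delta/96$. □

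### A8. Lower Bound in Proposition 6

Let $R=0$ and let $n$ be large. Define $\nu$ by $(1+1/\nu)^n=3$, so that $n/2\le\nu\le n$. Let $c$ be piecewise linear through
$$(0,0),\quad(\nu,3/4),\quad(2\nu,1),\quad(3\nu,0).$$
The minimum in (2) is attained at a vertex. Hence
$$\Phi(y)=\frac{y-3/4}\nu\quad\text{for }0<y\le\tfrac12,\qquad\Phi(y)=\frac{y-1}{2\nu}\quad\text{for }\tfrac12\le y\le1.$$
Let $\delta=n^{-1/3}$ and $K=\lfloor\delta n/10\rfloor$. The prior puts equal mass on $h_\pm=1\pm\delta$.

**The two markets lie on opposite sides of the kink.** The constant intensity $\nu$ shows that
$$y_k(h)\ge\bar y_k(h):=\tfrac34\big[1-(1+h/\nu)^{-k}\big].$$
Equality holds if $\bar y_k(h)\le1/2$, because $\bar y_1,\dots,\bar y_k$ then solve (2), whose solution is unique.

For $n-K<k\le n$, concavity of the logarithm gives
$$k\log(1+h_-/\nu)\le\log3-\frac{n\delta}{\nu+1}\le\log3-\frac\delta2,$$
$$k\log(1+h_+/\nu)\ge\Big(1-\frac\delta{10}\Big)\Big(\log3+\frac{n\delta}{\nu+2}\Big)\ge\log3+\frac\delta3.$$
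Consequently $y_k(h_\pm)=1/2\pm\alpha_k^\pm$, with $\alpha_k^\pm\ge\delta/16$. By (2),
$$z_k(h_+)=\frac1{4\nu}-\frac{\alpha_k^+}{2\nu},\qquad z_k(h_-)=\frac1{4\nu}+\frac{\alpha_k^-}\nu.$$

**Every intensity is wrong for one of them.** Let $\Gamma_k^\pm\ge0$ be the function $\Gamma_k^W$ under $h_\pm$. We have $h\Gamma_k^W(\lambda)=y_k+\lambda z_k-c(\lambda)$ and $c(\lambda)\le1/2+\lambda/(4\nu)$. Therefore
$$h_+\Gamma_k^+(\lambda)\ge\alpha_k^+\Big(1-\frac\lambda{2\nu}\Big),\qquad h_-\Gamma_k^-(\lambda)\ge\alpha_k^-\Big(\frac\lambda\nu-1\Big).$$
Use the first bound if $\lambda\le3\nu/2$ and the second otherwise. Since $h_\pm\le3/2$, we get $\Gamma_k^+(\lambda)+\Gamma_k^-(\lambda)\ge\delta/96$ for all $\lambda$.

Fix a policy and let $X_\pm=\int_0^{T_K}e^{-t}\Gamma^\pm_{N_t}(\lambda_t)\,dt$. Since $T_K\ge S_K/(3n)$, on the event $\{S_K\ge K/4\}$ we have
$$X_++X_-\ge\frac\delta{96}\big(1-e^{-K/(12n)}\big)=:\omega.$$
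Note that $\omega\asymp n^{-2/3}$.

Under $h_-$, the event $\{S_K<K/4\}$ has probability at most $4/K$, by Chebyshev's inequality. By Lemma 1(b), the probabilities of $B=\{X_+\ge\omega/2\}$ under the two hypotheses differ by at most $1.1\,\delta\sqrt K\le0.35$. Thus
$$\mathbb E_+X_++\mathbb E_-X_-\ge\frac\omega2\Big[\mathbb P_+(B)+\mathbb P_-(B^c)-\frac4K\Big]\ge\frac\omega4$$
for large $n$. By (1), $\widetilde V-V\ge\omega/8$. By (3), $\widetilde V\le2$. The gap is therefore at least $\omega/16$. □

### A9. Proof of Proposition 7

Stopping at once earns $1$. Algorithm-P with $\kappa=0$ earns at least $(1-Cn^{-1/2})\,\mathbb E[W(n;\theta);\,\theta\ge1]$. By (3),
$$\widetilde U\le1+\mathbb E[W(n;\theta);\,\theta\ge1].$$
The better of the two policies therefore gives the upper bound, which is trivial for $n=1$.

For the lower bound, fix a two-point prior with $\theta_L<1<\theta_H$ and $\bar\theta(q)=1$. Use the revenue function (7) with $\varepsilon=\Lambda/2$, and let $\Lambda\to0$.

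Under $\theta$, a policy that stops at time $\tau$ earns at most $\theta+(1-\theta)\mathbb E_\theta e^{-\tau}$. Let $\tau_0$ be the time at which it would stop if no sale ever occurred. The law of $\tau_0$ does not depend on $\theta$. The two times differ only if both are at least $T_1$, so
$$|e^{-\tau}-e^{-\tau_0}|\le e^{-T_1}\le e^{-S_1/\Lambda}.$$
Since $\mathbb E[1-\theta]=0$, it follows that $U\le1+o(1)$.

Meanwhile $W(n;\theta_H)\to\theta_H$. Hence
$$\widetilde U\to q+(1-q)\theta_H=1+q(1-\theta_L).$$
Letting $q\to1$ and $\theta_L\to0$, with $\theta_H=(1-q\theta_L)/(1-q)$, completes the proof. □

## References

Araman, V.F., R. Caldentey. 2009. Dynamic pricing for nonperishable products with demand learning. *Oper. Res.* **57**(5) 1169–1188. (Equation numbers refer to the working paper version.)

Audibert, J.-Y., S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. *Proc. 22nd Conference on Learning Theory*.

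Aviv, Y., A. Pazgal. 2002. Pricing of short life-cycle products through active learning. Working paper, Washington University, St. Louis.

Babaioff, M., S. Dughmi, R. Kleinberg, A. Slivkins. 2015. Dynamic pricing with limited supply. *ACM Trans. Econom. Comput.* **3**(1). arXiv:1108.4142.

Balseiro, S.R., C. Kroer, R. Kumar. 2023. Online resource allocation under horizon uncertainty. arXiv:2206.13606.

Besbes, O., A. Zeevi. 2009. Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Oper. Res.* **57**(6) 1407–1420.

Farias, V.F., B. Van Roy. 2010. Dynamic pricing with a prior on market response. *Oper. Res.* **58**(1) 16–29.

Feng, Z., M. Dawande, G. Janakiraman, A. Qi. 2024. Dynamic pricing and learning with discounting. *Oper. Res.* doi:10.1287/opre.2023.2477.

Gallego, G., G. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* **40**(8) 999–1020.

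Harrison, J.M., N.B. Keskin, A. Zeevi. 2012. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Sci.* **58**(3) 570–586.

Lai, T.L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* **15**(3) 1091–1114.

Rothschild, M. 1974. A two-armed bandit theory of market pricing. *J. Econom. Theory* **9**(2) 185–202.

Tsybakov, A.B. 2009. *Introduction to Nonparametric Estimation*. Springer, New York.

Wang, Z., S. Deng, Y. Ye. 2014. Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. *Oper. Res.* **62**(2) 318–331.
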